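# A SHARP ITERATED-LOGARITHM BOUND FOR GENERALIZED MIXED EQUILIBRIUM PROBLEMS WITH VANISHING PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Hu and Wong [Taiwanese J. Math. 15 (2011) 1341-1367] studied a generalized mixed equilibrium problem in a Hilbert space in which an $\alpha$-inverse-strongly monotone mapping $A$ is perturbed by a $\beta$-inverse-strongly monotone mapping $B$. They showed that the values of $A$ along their iterations converge in norm. We determine how slowly this limit can approach its unperturbed value. Let $\{z_t\}_{0\le t\le1}$ be a bounded family of solutions of the problems with $A+tB$, and suppose that $\limsup_{t\downarrow0}\|z_t-\bar z\|\le R$ for some point $\bar z$. We prove that
$$\liminf_{t\downarrow0}\frac{\log\log(1/t)}{\sqrt t}\,\|Az_t-Az_0\|\le\frac{\pi R}{2\sqrt{\alpha\beta}},$$
and we construct an infinite-dimensional variational inequality with affine $A$ and $B$ for which equality holds. Such slow decay is impossible if $B$ has a convex potential. The same sharp bound governs the unanchored Ceng-Hu-Wong iteration on a bounded set, with constant parameters, no fixed point constraint and perturbation weights $n^{-\nu}$, $0<\nu<1/3$. We also show that away from $t=0$ the curves $Az_t$ and $Bz_t$ belong to the Sobolev class $W^{1,2}$, and that this regularity is optimal.

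*Mathematics Subject Classification*: 47H05, 47J20, 47J25, 49K40.

*Key words and phrases*: Generalized mixed equilibrium problem with perturbation, Inverse-strongly monotone mapping, Lower bound, Sharp constant, Bernstein function.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We fix such a mapping $A$, a $\beta$-inverse-strongly monotone mapping $B:C\to H$, a convex lower semicontinuous function $\varphi:C\to\mathbf R$, and a bifunction $f:C\times C\to\mathbf R$ with the following properties:

(H1) $f(x,x)=0$;

(H2) $f(x,y)+f(y,x)\le0$;

(H3) $f$ is weakly upper semicontinuous in its first variable;

(H4) $f$ is convex and lower semicontinuous in its second variable.

For $t\ge0$ consider the problem of finding $z\in C$ such that
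$$f(z,y)+\varphi(y)-\varphi(z)+\langle(A+tB)z,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $Z_t$ for its solution set.

For $t=0$, (1.1) is the generalized mixed equilibrium problem of Peng and Yao [2].

For $t=1$, it is the problem with perturbation of Ceng, Hu and Wong [1].

For $f=0$ and $\varphi=0$, it is the variational inequality for $A+tB$ on $C$.

Given nonexpansive mappings $S_n:C\to C$, Ceng, Hu and Wong studied the iteration
$$y_n=T_{\lambda_n}^{(f,\varphi)}(x_n-\lambda_n(A+B)x_n),\qquad x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nS_ny_n,\tag{1.2}$$
together with an anchored version. Here $T_\lambda^{(f,\varphi)}$ is the resolvent recalled in Lemma 2.1. The following special case of their results is our starting point.

**Theorem CHW.** ([1, Theorem 3.3 and its proof]). *Let $C$ be bounded and $S_n=I$. Let $\beta_n,\gamma_n,\delta_n\ge0$ have sum $1$, and suppose that $0<\liminf\beta_n\le\limsup\beta_n<1$, $\liminf\delta_n>0$, and $\{\lambda_n\}$ lies in a compact subset of $(0,\min\{\alpha,\beta\})$. Then the sequence (1.2) converges weakly to some $w\in Z_1$, while $Ax_n\to Aw$ and $Bx_n\to Bw$ in norm.*

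The values of $A$ thus converge strongly even when the iterates do not. For the forward-backward method this is known as convergence to the unique dual solution; see [4, Chapter 26]. In fact $A$ takes a single value $a(t)$ on $Z_t$. If (1.2) is run with the perturbation $tB$, then
$$e(t):=\|a(t)-a(0)\|=\lim_{n\to\infty}\|Ax_n-a(0)\|.$$
So $e(t)$ is the error that the perturbation leaves in the limit, whatever admissible parameters are used. We ask how small it must be under the hypotheses of [1].

Earlier estimates for perturbed variational inequalities use additional structure. Dafermos [5] obtained Lipschitz dependence on parameters under strong monotonicity. Friedlander and Tseng [6] and Charitha, Dutta and Luke [7] obtained error bounds under growth conditions of weak sharpness type. Without such conditions, the estimate $e(t)=O(\sqrt t)$ for bounded solutions is immediate. Its refinement to $o(\sqrt t)$ is the analogue of a result of Attouch [8] for minimization problems. Irregular behavior of regularization paths is also known: a Tikhonov path can have infinite length, even for a smooth convex function [9]. We know of no earlier result that identifies the slowest possible decay of $e(t)$.

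One might expect that $e(t)/\sqrt t$ can tend to zero arbitrarily slowly. It can do so along a sparse sequence of values of $t$, but not for all small $t$. Assuming that the solutions can be chosen bounded, we prove the following.

(a) If they approach a ball of radius $R$ as $t\downarrow 0$, then along some sequence $t\downarrow0$,
$$e(t)\le\Big(\frac{\pi R}{2\sqrt{\alpha\beta}}+o(1)\Big)\frac{\sqrt t}{\log\log(1/t)}.$$
There is an affine variational inequality for which the reverse inequality holds for all small $t$ (Theorems 3.1 and 3.2).

(b) For bounded $C$, $S_n=I$ and constant parameters, both statements pass to (1.2) with $B$ replaced by $n^{-\nu}B$, $0<\nu<1/3$ (Theorem 3.3).

(c) The curve $a$ is of class $W^{1,2}$ away from zero. If $B$ has a convex potential, this holds up to zero, and $\int_0^1e(t)^2t^{-2}dt<\infty$. These conclusions are optimal (Theorems 3.4 and 3.5).

The second logarithm in (a) comes from an extremal problem for finite chains of vectors (Lemmas 2.5 and 2.6). Our treatment of it is suggested by the logarithmic growth of triangular truncation, due to Kwapień and Pełczyński [10], and by its Fourier analysis in Mathias [11]. Curves with translation-invariant Gram kernels, as in Lemma 2.6, were recently used for a different counterexample by Bauschke and Tung [12].

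## 2. Preliminaries and Notations

**Lemma 2.1.** ([3, Lemma 3.1]; see [1, Lemma 2.4]). *Let $C$ be bounded and $\lambda>0$. For each $x\in H$ there is exactly one point $z=T_\lambda^{(f,\varphi)}x\in C$ such that*
$$f(z,y)+\varphi(y)-\varphi(z)+\tfrac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_\lambda^{(f,\varphi)}$ is firmly nonexpansive.*

For bounded $C$, $0<\lambda<\min\{\alpha,\beta\}$ and $0\le t\le1$, put $U_t=T_\lambda^{(f,\varphi)}(I-\lambda(A+tB))$. Its fixed point set is $Z_t$. Writing $I-\lambda(A+tB)$ as the mean of $I-2\lambda A$ and $I-2\lambda tB$, as in [1, (3.2)], we obtain
$$\|U_tx-U_ty\|^2\le\|x-y\|^2-2\lambda(\alpha-\lambda)\|Ax-Ay\|^2.\tag{2.1}$$
By Browder's fixed point theorem, the following hypothesis therefore holds whenever $C$ is bounded.

(S) *There is a bounded family $\{z_t\}_{0\le t\le1}$ with $z_t\in Z_t$.*

Under (S) we fix such a family and put $a(t)=Az_t$, $b(t)=Bz_t$ and $e(t)=\|a(t)-a(0)\|$. The function $b$ is bounded because $B$ is Lipschitz continuous.

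**Lemma 2.2.** *Assume (S). For all $s,t\in[0,1]$,*
$$\alpha\|a(t)-a(s)\|^2\le\langle tb(t)-sb(s),z_s-z_t\rangle,\tag{2.2}$$
$$\alpha\|a(t)-a(s)\|^2+\beta t\|b(t)-b(s)\|^2\le(t-s)\langle b(s),z_s-z_t\rangle.\tag{2.3}$$
*The value $a(t)$ does not depend on the choice of $z_t\in Z_t$, and neither does $b(t)$ if $t>0$. Moreover, for some constant $K$,*
$$\|a(t)-a(s)\|\le K\sqrt{|t-s|}.\tag{2.4}$$

*Proof.* Test the inequality for $z_t$ at $z_s$ and the inequality for $z_s$ at $z_t$. Adding them and using (H2), we get
$$\langle a(t)+tb(t)-a(s)-sb(s),z_s-z_t\rangle\ge0.$$
This gives (2.2). The identity $tb(t)-sb(s)=t(b(t)-b(s))+(t-s)b(s)$ then gives (2.3), and (2.4) follows by boundedness. The same computation for two points of one set $Z_t$ proves the independence assertions. ■

We write $W^{1,2}(J;H)$ for the absolutely continuous curves on a compact interval $J$ with square integrable derivative. The next lemma is F. Riesz's criterion. Its vector-valued form follows from the scalar one by taking coordinates.

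**Lemma 2.3.** (see [13, Section 36]). *Let $u:J\to H$ satisfy*
$$\sum_i\frac{\|u(t_i)-u(t_{i-1})\|^2}{t_i-t_{i-1}}\le K_0$$
*for every partition of $J$. Then $u\in W^{1,2}(J;H)$ and $\int_J\|u'\|^2\le K_0$.*

**Lemma 2.4.** (see [14, Theorem 6.2]). *Let $\Psi$ be analytic on $\mathbf C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with $\Psi(0+)=0$ and $\operatorname{Im}\Psi\ge0$ in the upper half-plane. Then $\Psi$ is a Bernstein function. That is, $(-1)^{h-1}\Psi^{(h)}\ge0$ on $(0,\infty)$ for all integers $h\ge1$.*

The next two lemmas contain the main work.

**Lemma 2.5.** *Fix $\beta,R,M>0$. Suppose that for each large $N$ we are given a number $\mu_N$ and vectors $u_k,b_k\in H$, $1\le k\le N$, such that $\|u_k\|\le R$, $\|b_k\|\le M$ and*
$$\langle b_k-b_l,u_k-u_l\rangle\ge\beta\|b_k-b_l\|^2,\qquad\langle b_k,u_l-u_k\rangle\ge\mu_N\qquad(k<l).$$
*Then $\limsup_{N\to\infty}\mu_N\log^2N\le\pi^2R^2/(4\beta)$.*

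*Proof.* We average the hypotheses with carefully chosen weights on the differences $l-k$.

**Step 1.** Construction of the weights.

Fix $0<\varepsilon<1/2$. Using principal branches, put
$$g(\lambda)=\log(1+\lambda^\varepsilon)=\int_0^1\frac{dr}{r+\lambda^{-\varepsilon}},\qquad\Psi=g^2,$$
with $g(0)=0$. The integral shows that $\arg g(\lambda)$ lies between $0$ and $\varepsilon\arg\lambda$. The same is true of $\operatorname{Im}g(\lambda)=\arg(1+\lambda^\varepsilon)$. In particular, Lemma 2.4 applies to $\Psi$. With $m=N/\log N$, Taylor expansion at $m$ gives
$$\psi(\zeta):=\frac{\Psi(m(1-\zeta))}{\Psi(m)}=1-\sum_{h\ge1}w_h\zeta^h,\qquad w_h\ge0.$$
Letting $\zeta\uparrow1$ shows that $\sum w_h=1$. By continuity the expansion holds on the closed unit disc.

If $\operatorname{Re}\lambda\ge0$ and $g(\lambda)=x+iy$, then $|y|\le\varepsilon\pi/2$ and $|y|\le x\tan(\varepsilon\pi/2)$. Hence
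$$(\operatorname{Im}\Psi)^2=4x^2y^2\le\varepsilon^2\pi^2x^2,\qquad\operatorname{Re}\Psi\ge(1-\tan^2(\varepsilon\pi/2))x^2.$$
Since $\Psi(m)\ge\varepsilon^2\log^2m$, we obtain for $|\zeta|\le1$
$$(\operatorname{Im}\psi(\zeta))^2\le\kappa\operatorname{Re}\psi(\zeta),\qquad\kappa=\frac{\pi^2}{(1-\tan^2(\varepsilon\pi/2))\log^2m}.\tag{2.5}$$
Also $\min\{1,h/N\}\le2(1-(1-1/N)^h)$, so
$$\sum_hw_h\min\{1,h/N\}\le2\psi(1-1/N)\le\frac{2(m/N)^{2\varepsilon}}{\varepsilon^2\log^2m}=o(\log^{-2}N).\tag{2.6}$$

**Step 2.** Averaging.

Extend $u_k,b_k$ periodically with period $N$, and put $E_{k,l}=\langle b_k,u_l-u_k\rangle$. Then $|E_{k,l}|\le2MR$, and hence $\mu_N\le2MR$. Exactly $\min\{h,N\}$ indices $k\in\{1,\dots,N\}$ satisfy $k+h>N$. Therefore
$$\frac1N\sum_{k=1}^NE_{k,k+h}\ge\mu_N-4MR\min\{1,h/N\}.\tag{2.7}$$
For all $k,l$ we have $E_{k,l}+E_{l,k}\le-\beta\|b_k-b_l\|^2$, that is,
$$E_{k,l}\le\tfrac12(E_{k,l}-E_{l,k})-\tfrac\beta2\|b_k-b_l\|^2.$$
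When we put $l=k+h$ and sum over a period, the terms $\langle b_k,u_k\rangle$ cancel:
$$\sum_kE_{k,k+h}\le\frac12\sum_k\langle b_{k-h}-b_{k+h},u_k\rangle-\frac\beta2\sum_k\|b_{k+h}-b_k\|^2.$$
Let $\hat u(\zeta),\hat b(\zeta)$, $\zeta^N=1$, be the unitary discrete Fourier transforms, with values in the complexification of $H$. For $|\zeta|=1$,
$$\tfrac12\sum_hw_h(\zeta^{-h}-\zeta^h)=i\operatorname{Im}\psi(\zeta),\qquad\tfrac12\sum_hw_h|\zeta^h-1|^2=\operatorname{Re}\psi(\zeta).$$
Parseval's identity and (2.5) now yield
$$\begin{aligned}\sum_hw_h\sum_kE_{k,k+h}&\le\sum_{\zeta^N=1}\Big(\sqrt{\kappa\operatorname{Re}\psi}\,\|\hat b\|\|\hat u\|-\beta\operatorname{Re}\psi\,\|\hat b\|^2\Big)\\&\le\frac\kappa{4\beta}\sum_{\zeta^N=1}\|\hat u\|^2\le\frac{\kappa NR^2}{4\beta}.\end{aligned}$$
Together with (2.6) and (2.7), this gives $\mu_N\le\kappa R^2/(4\beta)+o(\log^{-2}N)$. Multiply by $\log^2N$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. ■

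**Lemma 2.6.** *For every sufficiently large integer $j$ there exist a separable real Hilbert space $V_j$, a linear operator $L_j$ on $V_j$, vectors $v_j(t)\in V_j$ for $t>0$, and a number $\mu_j>0$ such that*

(i) *$\langle L_jv,v\rangle=\|L_jv\|^2$ for all $v\in V_j$;*

(ii) *$\|v_j(t)\|\le1$ and $\|L_jv_j(t)\|^2\le3j^{-7/4}$;*

(iii) *$\langle L_jv_j(t),v_j(s)-v_j(t)\rangle\ge\mu_j(1-\sqrt{s/t})$ whenever $\log(t/s)\le e^{j+1}$;*

(iv) *$j^2\mu_j\to\pi^2/4$ as $j\to\infty$.*

*Proof.* **Step 1.** A family of curves.

Put $c=\pi/2$. For a large parameter $\Lambda$, let
$$\ell_0=\Lambda^{3/4},\qquad\varepsilon=\Lambda^{-1/2},\qquad\omega_0=e^{\ell_0-\Lambda},\qquad\ell=\ell(\omega)=\Lambda+\log\omega.$$
Thus $\ell\ge\ell_0$ on $[\omega_0,\infty)$. Give this half-line the measure $e^{-\omega^2}d\omega/(\Lambda\omega)$, whose mass is at most $(\Lambda-\ell_0+1)/\Lambda\le1$. Let $V$ be the complex $L^2$-space of this measure, regarded as a real Hilbert space.

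Let $L$ be multiplication by
$$\frac c{c-i\ell}=\frac{c^2+ic\ell}{c^2+\ell^2}.$$
The real part of this function equals its squared modulus, so $\langle Lv,v\rangle=\|Lv\|^2$. For $x\in\mathbf R$ let $w(x)\in V$ be the function $\omega\mapsto e^{i\omega x}$. Then
$$\|w(x)\|\le1,\qquad\|Lw(x)\|^2\le\frac1\Lambda\int_{\ell_0}^\infty\frac{c^2}{\ell^2}\,d\ell=c^2\Lambda^{-7/4}.\tag{2.8}$$
Furthermore,
$$\langle Lw(x),w(x+h)-w(x)\rangle=\frac{c^2}{\Lambda^2}k(h),\tag{2.9}$$
where
$$k(h)=\int_{\omega_0}^\infty\big[P\sin\omega h-Q(1-\cos\omega h)\big]e^{-\omega^2}\frac{d\omega}\omega,\qquad P=\frac{\Lambda\ell}{c(c^2+\ell^2)},\quad Q=\frac\Lambda{c^2+\ell^2}.$$
As functions of $\omega\ge\omega_0$, these coefficients satisfy
$$0\le cP\le\frac\Lambda\ell\le1+|\log\omega|,\qquad|P'(\omega)|\le\frac\varepsilon\omega,\qquad0\le Q\le\varepsilon,\tag{2.10}$$
and $Q$ is decreasing.

**Step 2.** The limit of $k$ on bounded intervals.

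For each fixed $\omega>0$ we have $P\to1/c$ and $Q\to0$ as $\Lambda\to\infty$. Put
$$\Phi(h)=\frac1c\int_0^\infty\sin(\omega h)e^{-\omega^2}\frac{d\omega}\omega=\operatorname{erf}(h/2).$$
Differentiate under the integral sign and use (2.10) and dominated convergence. This shows that $k'\to\Phi'$ and $k''\to\Phi''$ uniformly on $\mathbf R$. Since $k(0)=0$, also $k\to\Phi$ locally uniformly. As $\Phi'(h)=\pi^{-1/2}e^{-h^2/4}$, for large $\Lambda$ we have
$$k'(0)\ge\tfrac12,\qquad|k'|\le1\ \text{ on }\mathbf R.\tag{2.11}$$

**Step 3.** Uniformly for $1\le h\le e^{\Lambda-2\ell_0}$,
$$k(h)\ge1-(1+\log h)(1-\Phi(h))-O(\varepsilon).\tag{2.12}$$

We use the following consequence of the second mean value theorem. If $\phi$ decreases to zero on $[u,\infty)$, then the integrals of $\phi(\omega)\sin\omega h$ and $\phi(\omega)\cos\omega h$ over $[u,\infty)$ have modulus at most $2\phi(u)/h$.

Put $\ell_h=\ell(1/h)\in[2\ell_0,\Lambda]$. In the sine integral, replace $P(\omega)$ by $P(1/h)$. By (2.10), the error on $[\omega_0,1/h]$ is at most
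$$\varepsilon\int_0^{1/h}|\log(\omega h)|\,h\,d\omega=\varepsilon.$$
By Fubini's theorem, the error on $[1/h,\infty)$ is at most
$$\int_{1/h}^\infty|P'(u)|\,\Big|\int_u^\infty\sin(\omega h)e^{-\omega^2}\frac{d\omega}\omega\Big|\,du\le\int_{1/h}^\infty\frac{2\varepsilon}{u^2h}\,du=2\varepsilon.$$
Extending the resulting integral down to $0$ changes it by at most $P(1/h)\omega_0h\le\Lambda e^{-\ell_0}=O(\varepsilon)$. Finally, $cP(1/h)=\Lambda/\ell_h+O(\Lambda\ell_0^{-3})$. Thus the sine integral equals
$$\frac\Lambda{\ell_h}\Phi(h)+O(\varepsilon).$$

In the integral containing $Q$, the interval $[\omega_0,1/h]$ contributes at most $\varepsilon/4$, because $1-\cos\omega h\le\omega^2h^2/2$. On $[1/h,\infty)$ the cosine term has modulus at most $2\varepsilon$. The remaining term satisfies
$$\int_{1/h}^\infty Qe^{-\omega^2}\frac{d\omega}\omega\le\int_{\ell_h}^\Lambda\frac\Lambda{\ell^2}\,d\ell+\varepsilon=\frac\Lambda{\ell_h}-1+\varepsilon.$$
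Subtracting, and using $\Lambda/\ell_h\le1+\log h$, we obtain (2.12).

**Step 4.** For each $\theta\in(0,1)$ and all sufficiently large $\Lambda$,
$$k(h)\ge\theta\big(1-e^{-k'(0)h/\theta}\big),\qquad-\infty<h\le e^{\Lambda-2\ell_0}.\tag{2.13}$$

Note first that $\theta(1-e^{-x/\theta})$ is strictly increasing in $\theta>0$ for every $x\ne0$. Choose $h_0\ge4$ such that $(1+\log h)(1-\Phi(h))\le(1-\theta)/2$ for $h\ge h_0$. For $h\ge h_0$, (2.13) follows from (2.12). For $h\le-h_0$, (2.11) gives
$$k(h)\ge-|h|\ge1-e^{|h|/2}\ge\theta\big(1-e^{k'(0)|h|/\theta}\big).$$

It remains to treat $[-h_0,h_0]$. Let $D_\Lambda$ be the left side of (2.13) minus the right side. Then $D_\Lambda(0)=D_\Lambda'(0)=0$. By Step 2, $D_\Lambda$ converges in $C^2[-h_0,h_0]$ to
$$D(h)=\Phi(h)-\theta\big(1-e^{-h/(\theta\sqrt\pi)}\big).$$
Since $D''(0)=1/(\theta\pi)>0$, we have $D_\Lambda\ge0$ on a fixed neighborhood of $0$ for all large $\Lambda$. The Gaussian tail $1-\Phi$ is log-concave, so $1-\Phi(h)\le e^{-h/\sqrt\pi}$ for all real $h$. Hence $D(h)>0$ for $h\ne0$, and uniform convergence settles the rest of the interval.

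**Step 5.** Choice of the parameters.

Take $\Lambda=\Lambda_j=j+3j^{3/4}$, so that $\Lambda-2\ell_0\ge j+1$ for large $j$. Choose $\theta_j\to1$ slowly enough that (2.13) holds for $(\theta_j,\Lambda_j)$ for all large $j$. Let $V_j,L_j,w,k$ be the corresponding objects, and put
$$r_j=\frac{\theta_j}{2k'(0)}\in(0,1],\qquad v_j(t)=w(-r_j\log t),\qquad\mu_j=\frac{\theta_jc^2}{\Lambda_j^2}.$$
Assertions (i) and (iv) are clear, and (ii) follows from (2.8). Assertion (iii) follows from (2.9) and (2.13) with $h=r_j\log(t/s)$. ■

Our last lemma makes $e(t)$ large near prescribed values of $t$.

**Lemma 2.7.** *Let $\tau_j\in(0,1]$ and $d_j>0$, with $\sum d_j^2<\infty$. There is a variational inequality on a compact convex set, with $A$ an orthogonal projection and $B$ constant, whose solutions $z_t$ are unique and satisfy $z_t\to z_0=0$ as $t\downarrow0$, and for which*
$$e(t)^2\ge t\,d_j^2\min\{t/\tau_j,\tau_j/t\}\qquad\text{for all }j\text{ and }0<t\le1.$$

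*Proof.* In $\ell^2\oplus\ell^2$ let
$$C=\big\{\big((\theta_j\sqrt{\tau_j}\,d_j)_j,(\theta_jd_j)_j\big):0\le\theta_j\le1\big\},\qquad A(x,y)=(x,0),\qquad B\equiv(0,-(d_j)_j).$$
The variational inequality reads
$$\sum_jd_j^2(\theta_j\tau_j-t)(\theta_j'-\theta_j)\ge0\qquad\text{for all }\theta_j'\in[0,1].$$
Its only solution is $\theta_j=\min\{1,t/\tau_j\}$. Dominated convergence gives $z_t\to0$, and $e(t)^2\ge\theta_j^2\tau_jd_j^2$ is the asserted bound. ■

## 3. Sharp Perturbation and Convergence Theorems

We begin with the upper bound and the example that attains it.

**Theorem 3.1.** *Assume (S), and suppose that $\limsup_{t\downarrow0}\|z_t-\bar z\|\le R$ for some $\bar z\in H$ and $R\ge0$. Then*
$$\liminf_{t\downarrow0}\frac{e(t)\log\log(1/t)}{\sqrt t}\le\frac{\pi R}{2\sqrt{\alpha\beta}}.\tag{3.1}$$

*Proof.* We may assume that the lower limit is positive. Let $\gamma>0$ be smaller than it, let $R'>R$, and let $M>0$ be a bound for $\|b(t)\|$. For large $N$ put
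$$s_k=N^{-k},\qquad u_k=z_{s_k}-\bar z,\qquad b_k=b(s_k),\qquad1\le k\le N.$$
Then $\|u_k\|\le R'$ and $e(s_k)\ge\gamma\sqrt{s_k}/\log(N\log N)$. If $k<l$, then $s_l\le s_k/N$, so (2.4) gives $e(s_l)\le K\sqrt{s_k/N}$.

Apply (2.2) with $t=s_k$ and $s=s_l$, divide by $s_k$, and use $\|a(s_k)-a(s_l)\|\ge e(s_k)-e(s_l)$. For large $N$ this gives
$$\langle b_k,u_l-u_k\rangle\ge\alpha\Big(\frac\gamma{\log(N\log N)}-\frac K{\sqrt N}\Big)^2-\frac{2MR'}N=:\mu_N.$$
Here $\mu_N\log^2N\to\alpha\gamma^2$. Since $B$ is $\beta$-inverse-strongly monotone, Lemma 2.5 applies and yields $\alpha\gamma^2\le\pi^2R'^2/(4\beta)$. As $\gamma$ and $R'$ were arbitrary, (3.1) follows. ■

**Theorem 3.2.** *Let $\alpha,\beta,R>0$. There exist a bounded closed convex set $C$ in a separable Hilbert space, an affine $\alpha$-inverse-strongly monotone mapping $A$ and an affine $\beta$-inverse-strongly monotone mapping $B$ with the following properties for $f=0$ and $\varphi=0$. We have $0\in Z_0$, every choice of $z_t\in Z_t$ satisfies $\limsup_{t\downarrow0}\|z_t\|\le R$, and*
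$$\liminf_{t\downarrow0}\frac{e(t)\log\log(1/t)}{\sqrt t}=\frac{\pi R}{2\sqrt{\alpha\beta}}.\tag{3.2}$$
*Moreover, $A$ is the gradient of a convex quadratic function.*

*Proof.* Until Step 5 we take $\alpha=\beta=R=1$. Each curve from Lemma 2.6 will serve one range of values of $t$. Two extra coordinates select the appropriate curve.

**Step 1.** Construction.

Put
$$\tau_j=\exp(-e^j),\qquad I_j=[2\tau_{j+1},\tau_j/2],\qquad\Delta_j=j^{-3/2}.$$
We use only indices $j\ge j_0$, where $j_0\ge1$ is so large that Lemma 2.6 applies and
$$\mu_j+3j^{-7/4}\le\tfrac12\Delta_{j+1}\qquad(j\ge j_0).\tag{3.3}$$
Let $V=\bigoplus_jV_j$ and $L=\bigoplus_jL_j$. By Lemma 2.6(i), $\|L\|\le1$ and $\langle Lv,v\rangle=\|Lv\|^2$. On $H_1=\mathbf R\oplus V\oplus\mathbf R^2$ define
$$A_1(\xi,v,p,q)=(\xi,0,1,0),\qquad B_1(\xi,v,p,q)=(0,Lv,0,1).$$
Both mappings are affine and $1$-inverse-strongly monotone. Put
$$p_j=\sum_{r>j}\Delta_r\tau_r,\qquad q_j=-\sum_{r>j}\Delta_r,\qquad z(t)=(\sqrt{\mu_jt},\,v_j(t),\,p_j,\,q_j)\quad(t\in I_j).$$
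Let $C_1$ be the closed convex hull of $0$ and all the points $z(t)$. It is bounded, and on it we have $\|v\|\le1$, $p\ge0$ and $q\le0$. Since $\langle A_10,z\rangle=p$, the point $0$ solves the unperturbed problem.

**Step 2.** For $t\in I_j$, the point $z(t)$ solves the variational inequality for $A_1+tB_1$ on $C_1$.

It suffices to test at the points that generate $C_1$. If $s\in I_j$, then $\log(t/s)\le e^{j+1}$, and Lemma 2.6(iii) gives
$$\langle(A_1+tB_1)z(t),z(s)-z(t)\rangle\ge\mu_j(\sqrt{st}-t)+t\mu_j(1-\sqrt{s/t})=0.$$

For the other generators, put
$$c_i(t)=p_i+tq_i=\sum_{r>i}\Delta_r(\tau_r-t),\qquad c_\infty(t)=0.$$
For $t\in I_j$ we have
$$c_i(t)-c_j(t)=\sum_{j<r\le i}\Delta_r(t-\tau_r)\ge\tfrac12\Delta_{j+1}t\qquad(j<i\le\infty),$$
$$c_i(t)-c_j(t)=\sum_{i<r\le j}\Delta_r(\tau_r-t)\ge\Delta_jt\qquad(i<j).$$
Let $z'=z(s)$ with $s\in I_i$ and $i\ne j$, or let $z'=0$ and $i=\infty$. The first coordinate of $z'$ is nonnegative, and its $V$-component is orthogonal to $V_j$. Hence, by Lemma 2.6(ii) and (3.3),
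$$\langle(A_1+tB_1)z(t),z'-z(t)\rangle\ge-\mu_jt-3j^{-7/4}t+c_i(t)-c_j(t)\ge0.$$
This proves the claim. Consequently the error $e_1$ of this problem satisfies
$$e_1(t)^2=\mu_jt\qquad(t\in I_j).\tag{3.4}$$

**Step 3.** Every choice of solutions satisfies $\limsup_{t\downarrow0}\|z_t\|\le1$.

Let $z_t=(\xi,v,p,q)$ be a solution for an arbitrary $t\in(0,1]$. Testing at $0$ gives
$$\xi^2+p+t\|Lv\|^2+tq\le0.$$
Since $q$ is bounded and $p\ge0$, we get $\xi\to0$ and $p\to0$ as $t\downarrow0$.

For each fixed $j$ and every $i\le\infty$ we have $c_i(\tau_j)\ge\tau_jq_j$. Thus $p+\tau_jq\ge\tau_jq_j$ on $C_1$, and so
$$q_j-p/\tau_j\le q\le0.$$
Letting $t\downarrow0$ and then $j\to\infty$ shows that $q\to0$. As $\|v\|\le1$, the claim follows.

**Step 4.** Filling the gaps between the intervals $I_j$.

Let $(C_2,A_2,B_2)$ be the problem of Lemma 2.7 for the points $\tau_j$ and the numbers $d_j=3/j$. Its error $e_2$ satisfies
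$$e_2(t)^2\ge\frac{9t}{2j^2}\ge\frac{\pi^2t}{4j^2}\qquad(\tau_j/2\le t\le2\tau_j).\tag{3.5}$$
Put $C=C_1\times C_2$, $A=A_1\oplus A_2$ and $B=B_1\oplus B_2$. Both mappings are $1$-inverse-strongly monotone, and $A$ is an orthogonal projection plus a constant. The solution sets are products, so $0\in Z_0$, $\limsup_{t\downarrow0}\|z_t\|\le1$ and $e^2=e_1^2+e_2^2$.

By (3.4), (3.5) and Lemma 2.6(iv),
$$\frac{e(t)^2}t\ge\frac{\pi^2/4-o(1)}{j^2}\qquad(2\tau_{j+1}\le t\le2\tau_j).$$
These intervals cover all small $t>0$, and $\log\log(1/t)=j+O(1)$ on the $j$-th one. Hence the lower limit in (3.2) is at least $\pi/2$. Theorem 3.1 gives equality.

**Step 5.** General constants.

Replace $C$, $A$ and $B$ by
$$RC,\qquad z\mapsto\frac R\alpha A(z/R),\qquad z\mapsto\frac R\beta B(z/R).$$
The new mappings are $\alpha$- and $\beta$-inverse-strongly monotone, respectively. The new solution set at $t$ is $RZ_{\alpha t/\beta}$, and for small $t$ the new error is $(R/\alpha)\,e(\alpha t/\beta)$. This gives (3.2). ■

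We next let the perturbation fade during the iteration (1.2). Recall that (S) holds when $C$ is bounded.

**Theorem 3.3.** *Let $C$ be bounded, $0<\lambda<\min\{\alpha,\beta\}$, $0<\sigma<1$ and $0<\nu<1/3$. Given $x_1\in C$, define*
$$y_n=T_\lambda^{(f,\varphi)}(x_n-\lambda(A+n^{-\nu}B)x_n),\qquad x_{n+1}=\sigma x_n+(1-\sigma)y_n.$$
*Then*
$$\liminf_{n\to\infty}n^{\nu/2}(\log\log n)\,\|Ax_n-a(0)\|=\liminf_{t\downarrow0}\frac{e(t)\log\log(1/t)}{\sqrt t}.\tag{3.6}$$
*In particular, with $R$ as in Theorem 3.1, the left side is at most $\pi R/(2\sqrt{\alpha\beta})$. For the problem of Theorem 3.2 it equals this number for all such $x_1,\lambda,\sigma,\nu$.*

*Proof.* Put $t_n=n^{-\nu}$, $r_n=\|x_n-y_n\|$, $D=\operatorname{diam}C$ and $M=\sup_{x\in C}\|Bx\|$. Then $y_n=U_{t_n}x_n$ and $\|U_tx-U_sx\|\le\lambda M|t-s|$. Hence
$$\begin{aligned}r_{k+1}&\le\|x_{k+1}-y_k\|+\|x_{k+1}-x_k\|+\lambda M(t_k-t_{k+1})\\&=r_k+\lambda M(t_k-t_{k+1}).\end{aligned}\tag{3.7}$$

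Fix a large $n$, and put $z=z_{t_n}$ and $m=\lceil n^{(1+\nu)/2}\rceil$. For $n-m\le k\le n$ we have $0\le t_k-t_n=O(1/m)$ and
$$\|y_k-z\|\le\|x_k-z\|+\lambda M(t_k-t_n).$$
Expanding the square of the convex combination that defines $x_{k+1}$, we get
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2D\lambda M(t_k-t_n)-\sigma(1-\sigma)r_k^2.$$
Summation gives $\sum_{k=n-m}^nr_k^2=O(1)$. So one of these $r_k$ is $O(m^{-1/2})$, and then $r_n=O(m^{-1/2})$ by (3.7).

By (2.1),
$$2\lambda(\alpha-\lambda)\|Ax_n-a(t_n)\|^2\le\|x_n-z\|^2-\|y_n-z\|^2\le2Dr_n.$$
Combining this with (2.4), we obtain
$$\big|\,\|Ax_n-a(0)\|-e(t)\big|=O(n^{-(1+\nu)/8})$$
uniformly for $t_{n+1}\le t\le t_n$. On this interval, $\log\log(1/t)/\sqrt t$ is asymptotic to $n^{\nu/2}\log\log n$. Since $\nu<1/3$, we have $(1+\nu)/8>\nu/2$, and (3.6) follows. ■

We now turn to the regularity of $a$ and $b$. Say that $B$ has a *convex potential* if there is $g:C\to\mathbf R$ with $g(y)\ge g(x)+\langle Bx,y-x\rangle$ for all $x,y\in C$.

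**Theorem 3.4.** *Assume (S). Then:*

(i) *$a,b\in W^{1,2}([t_0,1];H)$ for every $t_0\in(0,1)$;*

(ii) *$e(t)=o(\sqrt t)$ as $t\downarrow0$;*

(iii) *if $B$ has a convex potential, then $a\in W^{1,2}([0,1];H)$ and*
$$\int_0^1\frac{e(t)^2}{t^2}\,dt<\infty,\qquad\text{so that}\qquad\liminf_{t\downarrow0}e(t)\sqrt{\frac{\log(1/t)}t}=0.$$

*Proof.* (i) Put $\rho=\sup_t\|z_t\|$ and $G(t)=\langle b(t),z_t\rangle$. For $0<s<t\le1$,
$$\langle b(s),z_s-z_t\rangle\le G(s)-G(t)+\rho\|b(t)-b(s)\|,$$
and, since $(t-s)/t\le\log(t/s)$,
$$(t-s)\rho\|b(t)-b(s)\|\le\frac{\beta t}2\|b(t)-b(s)\|^2+(t-s)\frac{\rho^2}{2\beta}\log\frac ts.$$
With $\Gamma(t)=\frac{\rho^2}{2\beta}\log t-G(t)$, inequality (2.3) therefore gives
$$\frac{\alpha\|a(t)-a(s)\|^2+\frac12\beta t\|b(t)-b(s)\|^2}{t-s}\le\Gamma(t)-\Gamma(s).$$
The right side telescopes over any partition of $[t_0,1]$, so Lemma 2.3 applies.

(ii) Every positive null sequence has a subsequence $\{t_n\}$ such that $z_{t_n}\rightharpoonup w$ for some $w\in C$. Put $s=t_n$ in (2.2) and let $n\to\infty$. By (2.4) and the monotonicity of $B$,
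$$\alpha e(t)^2\le t\langle Bz_t,w-z_t\rangle\le t\langle Bw,w-z_t\rangle.$$
Taking $t=t_n$ now shows that $e(t_n)^2/t_n\to0$.

(iii) Interchange $s$ and $t$ in (2.3). For $0\le s<t\le1$ this gives
$$\frac{\alpha\|a(t)-a(s)\|^2}{t-s}\le\langle b(t),z_s-z_t\rangle\le g(z_s)-g(z_t).$$
By Lemma 2.3, $a\in W^{1,2}([0,1];H)$. Hardy's inequality yields $\int_0^1e(t)^2t^{-2}dt\le4\int_0^1\|a'\|^2<\infty$. The last assertion follows because $1/(t\log(1/t))$ is not integrable at $0$. ■

**Theorem 3.5.** *The conclusions of Theorem 3.4 are optimal in the following sense. In each example $f=0$, $\varphi=0$, $C$ is compact, and $A,B$ are affine $1$-inverse-strongly monotone mappings with convex potentials.*

(i) *Let $X,Y$ be Hilbert spaces, $\xi\in W^{1,2}([0,1];X)$ and $\zeta\in W^{1,2}([0,1];Y)$. There is an example in $X\oplus Y\oplus\mathbf R^2$ with*
$$a(t)=(\xi(t),0,1,0),\qquad b(t)=(0,\zeta(t),0,1)\qquad(0<t\le1).$$

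(ii) *If $\eta:(0,1]\to(0,\infty)$ tends to $0$ at $0$, there is an example with $\limsup_{t\downarrow0}e(t)^2/(t\eta(t))=\infty$.*

(iii) *If $\eta:(0,1]\to(0,\infty)$ is nondecreasing and $\int_0^1\eta(t)t^{-1}dt<\infty$, there is an example with $e(t)^2\ge t\eta(t)$ for all $t\in(0,1]$.*

*Proof.* (i) Put $A(x,y,p,q)=(x,0,1,0)$ and $B(x,y,p,q)=(0,y,0,1)$. Let $m$ be the uncentered Hardy-Littlewood maximal function of $\|(\xi',\zeta')\|$, extended by zero outside $[0,1]$. By the maximal theorem, $m\in L^2$. For every $r$ between $s$ and $t$,
$$\|\xi(s)-\xi(t)\|^2+\|\zeta(s)-\zeta(t)\|^2\le(s-t)^2m(r)^2.\tag{3.8}$$
Define
$$z(t)=\Big(\xi(t),\ \zeta(t),\ \int_0^trm(r)^2dr-\tfrac12\|\xi(t)\|^2,\ -\int_0^tm(r)^2dr-\tfrac12\|\zeta(t)\|^2\Big).$$
This curve is continuous on $[0,1]$, so its closed convex hull $C$ is compact. Direct computation gives
$$\langle(A+tB)z(t),z(s)-z(t)\rangle=\int_t^s(r-t)m(r)^2dr-\tfrac12\|\xi(s)-\xi(t)\|^2-\tfrac t2\|\zeta(s)-\zeta(t)\|^2.$$
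The right side is nonnegative by (3.8), since $t\le1$ and $\int_t^s(r-t)\,dr=(s-t)^2/2$. Hence $z(t)\in Z_t$.

(ii) Choose $\tau_j\downarrow0$ with $\sum_{j\ge1}j\,\eta(\tau_j)<\infty$. Apply Lemma 2.7 with $d_j^2=j\,\eta(\tau_j)$, and take $t=\tau_j$.

(iii) Apply Lemma 2.7 with $\tau_j=2^{-j}$ and $d_j^2=2\eta(\tau_j)$, $j\ge0$. The integral condition gives $\sum d_j^2<\infty$. On $[\tau_{j+1},\tau_j]$ we get $e(t)^2\ge t\eta(\tau_j)\ge t\eta(t)$. ■

**Remark 3.1.** The results above limit any quantitative strengthening of Theorem CHW in the following respects.

(i) By Theorem 3.2, neither the iterated logarithm nor the constant in (3.1) can be improved. This remains so when the unperturbed problem is the minimization of a convex quadratic function over $C$.

(ii) By Theorem 3.5(ii), the lower limit in (3.1) cannot be replaced by an upper limit.

(iii) In Theorem 3.2 we have $\int_0^1e(t)^2t^{-2}dt=\infty$, so $a\notin W^{1,2}([0,1];H)$. The potential in Theorem 3.4(iii) therefore cannot be dispensed with, although it is not needed away from $t=0$.

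We do not claim that the range $0<\nu<1/3$ in Theorem 3.3 is the largest possible.

We finish with a form of the main result that involves only the size of $C$.

**Corollary 3.1.** *Fix $\alpha,\beta,R>0$. Over all Hilbert spaces and all problems (1.1) with these constants $\alpha,\beta$ and with $C$ contained in a ball of radius $R$,*
$$\sup\ \liminf_{t\downarrow0}\frac{e(t)\log\log(1/t)}{\sqrt t}=\frac{\pi R}{2\sqrt{\alpha\beta}}.$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take the example of Theorem 3.2 with some $R'<R$ in place of $R$, and intersect $C$ with the closed ball of radius $R$ about $0$. The point $0$ and the points $z_t$ for small $t$ remain solutions of their respective problems. By Lemma 2.2, $e(t)$ is unchanged for small $t$. Now let $R'\uparrow R$. ■

## References

1. L. C. Ceng, H.-Y. Hu and M. M. Wong, Strong and weak convergence theorems for generalized mixed equilibrium problem with perturbation and fixed pointed problem of infinitely many nonexpansive mappings, *Taiwanese J. Math.*, **15** (2011), 1341-1367.

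2. J. W. Peng and J. C. Yao, A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems, *Taiwanese J. Math.*, **12** (2008), 1401-1432.

3. L. C. Ceng and J. C. Yao, A hybrid iterative scheme for mixed equilibrium problems and fixed point problems, *J. Comput. Appl. Math.*, **214** (2008), 186-201.

4. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

5. S. Dafermos, Sensitivity analysis in variational inequalities, *Math. Oper. Res.*, **13** (1988), 421-434.

6. M. P. Friedlander and P. Tseng, Exact regularization of convex programs, *SIAM J. Optim.*, **18** (2007), 1326-1350.

7. C. Charitha, J. Dutta and D. R. Luke, Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities, *Math. Program.*, **161** (2017), 519-549.

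8. H. Attouch, Viscosity solutions of minimization problems, *SIAM J. Optim.*, **6** (1996), 769-806.

9. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553-603.

10. S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.*, **34** (1970), 43-68.

11. R. Mathias, The Hadamard operator norm of a circulant and applications, *SIAM J. Matrix Anal. Appl.*, **14** (1993), 1152-1167.

12. H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

13. F. Riesz and B. Sz.-Nagy, *Functional Analysis*, Ungar, New York, 1955.

14. R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, Berlin, 2012.
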